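\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsthm,amsmath,amssymb}
\usepackage{enumitem}
\usepackage{algorithm}
\usepackage[authoryear]{natbib}
\usepackage[colorlinks=true,citecolor=blue,linkcolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\newcommand{\E}{\mathbb{E}}
\newcommand{\I}{\mathcal{I}}
\newcommand{\Q}{\mathcal{Q}}
\newcommand{\eps}{\varepsilon}

\title{Near-Minimax Inference on Post Hoc Estimands in Small Cohorts via Model-Free Reweighting of External Cohorts}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Small anchor cohorts are often supplemented with large, dissimilar external cohorts, and the benefit is summarized by an effective sample size (ESS). Without a model for how the cohorts differ, however, external data cannot improve the minimax rate for a prespecified mean. We show that they can improve it greatly for \emph{post hoc} estimands, each chosen after seeing the earlier results, and we determine by how much. Assume independent records and an analyst who sees the data only through the reported results. For $k$ bounded means and $N_0$ anchor subjects, the minimax error is $N_0^{-1/2}+\Gamma(\sqrt k)$ up to logarithmic factors. Here $\Gamma(m)$ is the largest anchor probability of a subpopulation expected to contain at most $m$ subjects from all cohorts together. The lower bound holds near every pattern of overlap, when records may carry one further covariate of unknown distribution. The upper bound is attained by \underline{re}vised \underline{align}ment (\textsc{Realign}), which updates subject weights as estimands arrive. It needs no knowledge of the overlap, and its simultaneous intervals have finite-sample coverage however much the cohorts differ. We also obtain the rates for rare events, subgroup means, and outcomes with $q\ge2$ bounded moments. In terms of the composite ESS $\Q$ of Guha, Xu and Li, the overlap term is at most $k^{1/4}/\sqrt{\Q}$. At fixed accuracy and up to logarithmic factors, an anchor cohort of polylogarithmic size therefore supports $\Q^2$ post hoc estimands, against $N_0^2$ on its own.
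\end{abstract}

\section{Introduction}\label{S:intro}

Of 6,966 lung sepsis patients in a national intensive care database, only 408 come from the Northeastern United States. To study this small \textit{anchor cohort}, \citet{guha} reweight three large \textit{external cohorts} so that their covariates and outcomes resemble those of the anchor. Their method, \textsc{Translate}, maximizes a composite effective sample size (ESS). They show that the maximum is asymptotically the sum of the cohort-specific ESS values, and estimate it at about 3,140 patients. The weights are deliberately not tied to an estimand. They are meant to serve exploratory work, in which a table of means suggests a subgroup comparison, which in turn suggests a correlation.

What is such an ESS worth when nothing is known about how the cohorts differ? Under a model for the density ratio or for the cohort distributions, external data can raise efficiency \citep{qin,ychen}. Without one, the established message is negative: borrowing typically cannot increase power at a fixed level \citep{kopp} or shorten honest confidence intervals \citep{schen}. For a prespecified mean, the minimax error remains of order $N_0^{-1/2}$, where $N_0$ is the anchor size, however large the ESS may be.

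Exploration creates a second source of error, because each estimand is chosen in light of earlier results from the same patients. For $k$ such \textit{post hoc} bounded means from a single cohort, adding noise to sample means gives error $k^{1/4}/\sqrt{N_0}$ up to logarithmic factors \citep{dwork15,bassily16}. No method can support more than order $N_0^2$ estimands \citep{hardt14,steinke15}, and stronger barriers apply to methods that stay close to the unweighted sample means \citep{nissim,lyu}. \citet{gribelyuk} recently showed that a reused sample can be repaired by learning weights for it, with an update after each failed prediction. Theirs is the closest earlier work. It concerns samples from the target population, and we claim no priority for that special case.

Earlier uses of auxiliary information in this literature rest on a known finite sample space \citep{hardt10} or a known reference distribution with a bounded density ratio \citep{huh}. Others use public records to release private answers to a fixed family of queries \citep{bassily20,liu}. External cohorts pose a different problem. They are finite, so they too can be overfitted. Their density ratios are unknown, possibly unbounded, and in general impossible to estimate from the anchor. They may also miss parts of the anchor population altogether.

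We determine the minimax error for this problem up to logarithmic factors. For independent records, bounded means, and an analyst who sees the data only through reported results, it is
\begin{equation}\label{headline}
\frac1{\sqrt{N_0}}+\Gamma(\sqrt k),
\end{equation}
where $\Gamma(m)$ is the largest anchor probability of a subpopulation that is expected to contain at most $m$ subjects from all cohorts together. Minimaxity refers to a neighborhood of any given cohort distributions, in which records may carry one further covariate. The first term in \eqref{headline} must be paid by the anchor. The second is the cost of exploration, and the external cohorts can pay it even though their density ratios are never estimated. It is at most $k^{1/4}/\sqrt{\Q}$, where $\Q$ is the sum of the cohort ESS values. This gives the additive ESS of \citet{guha} a meaning that requires no model.

The rate is attained by \underline{re}vised \underline{align}ment (\textsc{Realign}), a polynomial-time procedure that reports perturbed weighted means together with simultaneous confidence intervals. Coverage holds in finite samples with no assumption relating the cohorts. The widths adapt to the unknown overlap and to the size of each mean. The latter property yields the minimax rates, again up to logarithmic factors, for rare events, subgroup means and outcomes with $q\ge2$ bounded moments.

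Section~\ref{S:method} describes the method in two stages and states its guarantee. Section~\ref{S:minimax} gives the matching lower bounds and their consequences for the ESS. Section~\ref{S:discussion} discusses limitations. All proofs are in the Supplementary Material, which follows the main text.

\section{\underline{Re}vised \underline{Align}ment (\textsc{Realign})}\label{S:method}

Cohort $s=0,\ldots,J$ consists of $N_s$ records with law $P_s$ on an arbitrary measurable space, and $s=0$ is the anchor. A record $Z$ contains a subject's covariates and outcomes. The $N=\sum_sN_s$ records are independent, and the laws are unknown and unrestricted. We write $Pf=\int f\,dP$, and $\I(\cdot)$ for an indicator.

The analysis has $k$ rounds, with $k$ given in advance. In round $t$, the analyst names a function $\Phi_t$ with values in $[0,1]$. The procedure reports an estimate $\hat\lambda_t$ of the anchor mean $\lambda_t=P_0\Phi_t$, and a half-width $r_t$. The analyst may know the laws and may use any measurable, possibly randomized strategy, but learns about the records only through the reports.

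The expected number of subjects in each region is given by the measure $\mu=\sum_{s=0}^JN_sP_s$. Define the \textit{overlap curve}
\begin{equation}\label{Gamma}
\Gamma(m)=\sup\{P_0\phi:\ 0\le\phi\le1,\ \mu\phi\le m\},\qquad m>0 .
\end{equation}
It is the ROC curve of the best classifier of the anchor against the pooled population, evaluated at false positive rate $m/N$ when $m\le N$. Let $\Gamma_t(m)\le\Gamma(m)$ be the same supremum over those $\phi(z)$ that are functions of $\Phi_1(z),\ldots,\Phi_t(z)$. It measures overlap only in the features examined so far. For $0\le f\le U$ of this form and $c\ge1$,
\begin{equation}\label{Gprop}
\min\Big\{1,\frac mN\Big\}\le\Gamma_t(m)\le\frac m{N_0},\qquad
\Gamma_t(cm)\le c\,\Gamma_t(m),\qquad
P_0f\le\Gamma_t(m)\Big(U+\frac{\mu f}m\Big).
\end{equation}
These follow by taking $\phi$ constant, using $\mu\ge N_0P_0$, replacing $\phi$ by $\phi/c$, and taking $\phi=f/(U+\mu f/m)$, respectively. They also hold for $\Gamma$.

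Weights that are computed once cannot borrow safely in this generality, even under good overlap.

\begin{proposition}\label{P:static}
Let $J=1$. Suppose a rule assigns nonnegative weights summing to one to the $N$ subjects, using the data but not the estimand. Let $\pi_{\rm ext}$ be the total weight of the external subjects. For every $\eta>0$, there are laws on the integers with $dP_0/dP_1\le2$, and a fixed indicator $\Phi$, for which the weighted mean has bias at least $\E[\pi_{\rm ext}]/2-\eta$.
\end{proposition}

We therefore let the weights respond to the estimands.

\subsection{Stage 1: Revising the sample weights}

Fix an error probability $\beta\in(0,1/2]$. Let $C_0$, $A$ and $C_1$ be sufficiently large universal constants, chosen in that order. Set
\[
h=C_0\log(kN/\beta),\qquad m=256\,h\sqrt k,\qquad R=\lceil\log_2N_0\rceil,\qquad \eps_\ell=2^{-\ell-5}.
\]
Let $L$ be the largest integer with $N_0\eps_L^2\ge Ah^5$, and put $\alpha=\eps_L$. If $L<1$, the procedure always makes the \textit{trivial report} $\hat\lambda_t=r_t=1/2$. Otherwise it sets aside $L$ disjoint anchor folds $D_1,\ldots,D_L$, each of size $n=\lfloor N_0/(8L)\rfloor$. All other subjects, anchor and external, form the \textit{pool} $D_0$. For $0\le\ell\le L$, write
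\[
\nu_\ell f=\frac1n\sum_{i\in D_\ell}f(Z_i).
\]

\subsubsection{A chain of aligned samples}

The estimates are computed from the pool, whose weights are adjusted whenever it disagrees with $D_1$. These adjustments overfit $D_1$. That fold is therefore reweighted in turn to agree with $D_2$, and so on. Each link needs less correction than the one before it, and $\eps_\ell$ is the amount of overfitting allowed in $D_\ell$.

Link $\ell$ aligns $D_\ell$ with $D_{\ell+1}$ through a weight $\varphi_\ell'(u(z))$, where $u$ is a learned score. The convex functions $\varphi_\ell$ are defined by $\varphi_\ell(0)=0$ and
\[
\varphi_0'(x)=\min\{e^x/N^2,\ n\bar w\},\qquad
\varphi_\ell'(x)=1+\max\{-12\eps_\ell,\min\{x,12\eps_\ell\}\}\quad(\ell\ge1).
\]
The \textit{cap} $\bar w$ limits the influence of any pooled subject and determines the \textit{tolerance} $\tau=m\bar w$. It starts at $1/N$ and is doubled whenever alignment fails. A period with a fixed cap is called a \textit{phase}.

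\subsubsection{Tiers for heavily used subjects}

A rare event must be checked at a fine scale, at which each subject who experiences it has a large influence. To protect such subjects, we run $R$ copies of the chain, indexed by $j=0,\ldots,R-1$. Link $\ell$ of copy $j$ holds a score $u_{j\ell}(z)$ and a \textit{load} $V_{j\ell}(z)$, which is the sum of the squared increments of the score. Both are functions on the whole sample space and are zero at the start of a phase.

The \textit{tier} of $z$ is the smallest $j<R$ such that $V_{j\ell}(z)<4h^2\eps_\ell^2$ for all $0\le\ell<L$. It is $R$ if there is no such $j$. Copy $j$ handles the profiles currently in tier $j$, and tier $R$ is discarded. Put $E_j=\{z:\operatorname{tier}(z)\ge j\}$. When the cap is adequate, the anchor probability of $E_j$ decays geometrically in $j$, so very little is lost.

\subsubsection{Stage 1 updates}

For the current estimand, define
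\begin{equation}\label{chain}
g_{jL}=\Phi_t\,\I(\operatorname{tier}=j),\qquad
g_{j\ell}=\varphi_\ell'(u_{j\ell})\,g_{j,\ell+1}\quad(0\le\ell<L),\qquad
y_{j\ell}=\nu_\ell g_{j\ell}.
\end{equation}
For each step size $b\in\{\pm\eps_i:\ell<i\le L\}$, the evidence that link $\ell$ is misaligned is
\begin{equation}\label{stat}
X_{j\ell b}=b(y_{j,\ell+1}-y_{j\ell})-2b^2(y_{j,\ell+1}+y_{j\ell})-|b|\,\tau\,\I(\ell=0).
\end{equation}
A \textit{test} of a statistic $X$ is a fresh coin flip that \textit{fires} with log odds $h(X-2\alpha^2)/\alpha^2$, and otherwise \textit{passes}. Algorithm~\ref{alg} gives the full procedure.

\begin{algorithm}[htbp]
\caption{\textsc{Realign}}\label{alg}
\small
Start with $\bar w=1/N$ and all scores and loads zero. The state carries over between rounds. On receiving $\Phi_t$, repeat the following \textit{sweep} until a report is made.
\begin{description}[leftmargin=1.5em]
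\item[Step 1: Check the cap.] The phase ends if it has already seen $N_0$ updates. Otherwise test $\nu_1(E_R)$, and end the phase if the test fires. When a phase ends, double $\bar w$, reset all scores and loads to zero, and start a new sweep. If $\bar w$ ever exceeds $8/N_0$, make the trivial report from then on.
\item[Step 2: Check the links.] Compute \eqref{chain} and test the statistics \eqref{stat} in a fixed order. As soon as one fires, make the \textit{update}
\[
u_{j\ell}\leftarrow u_{j\ell}+b\,g_{j,\ell+1},\qquad
V_{j\ell}\leftarrow V_{j\ell}+b^2g_{j,\ell+1}^2,
\]
and start a new sweep.
\item[Step 3: Report.] If every test passed, report \eqref{estimate} and \eqref{radius}.
\end{description}
\end{algorithm}

There are at most $h$ phases and at most $k+h(N_0+1)$ sweeps. All functions need to be stored only at the observed records, so the running time is polynomial in $k$, $N$ and $h$. Updating only after a failed check goes back to \citet{hardt10}. Retiring subjects according to individual budgets follows \citet{kaplan} and \citet{feldman21}.

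\subsection{Stage 2: Estimating post hoc features of the anchor cohort}

A pooled subject in tier $j<R$ receives the weight $w_i=n^{-1}\prod_{\ell<L}\varphi_\ell'(u_{j\ell}(Z_i))$, and one in tier $R$ receives zero. With a fresh standard normal variable $\xi_t$, the estimate is
\begin{equation}\label{estimate}
\hat\lambda_t=\sum_{i\in D_0}w_i\,\Phi_t(Z_i)+\frac{\tau}{\sqrt h}\,\xi_t,\quad\text{clipped to }[0,1].
\end{equation}
With $a=C_1h^4/\sqrt{N_0}$, the half-width is
\begin{equation}\label{radius}
r_t=\min\big\{1,\ 2a\hat\lambda_t^{1/2}+3a^2+8h\tau\big\}.
\end{equation}

\begin{theorem}\label{T:upper}
Consider independent records from cohorts with arbitrary sizes and laws. Suppose an analyst chooses $k$ estimands with values in $[0,1]$, seeing the data only through the reports of \textsc{Realign}. With probability at least $1-\beta$, both of the following hold for all $t\le k$:
\begin{enumerate}
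\item \textup{(Coverage)} $|\hat\lambda_t-\lambda_t|\le r_t$.
\item \textup{(Width)} For a universal constant $C$,
\[
r_t\le C\left\{h^4\sqrt{\frac{\lambda_t}{N_0}}+\frac{h^8}{N_0}+h^2\,\Gamma_t(\sqrt k)\right\}.
\]
\end{enumerate}
\end{theorem}

Several points deserve comment. \textit{First}, there is no working model for cohort membership and no condition on a first-stage rate. The intervals adapt to the overlap because a lack of overlap matters only when the requested estimands reveal it.

\textit{Second}, adding a cohort enlarges $\mu$ and can only lower the overlap curve. Negative transfer in the width bound is thus confined to the logarithm $h$. A fixed record is a cohort of size one with a degenerate law. By conditioning, coverage therefore holds for any external data that are independent of the anchor, even if the analyst has seen them. So does the width bound with $\sqrt k/N_0$ in place of $\Gamma_t(\sqrt k)$.

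\textit{Third}, overlap in the full record is a strong requirement in high dimensions \citep{damour}. If the estimands depend only on some summary of the record, then only overlap in that summary enters $\Gamma_t$. The procedure need not be told which summary it is.

\textit{Finally}, coverage is simultaneous. Intervals for variances, correlations, subgroup contrasts and other functions of the requested means follow by letting each mean range over its interval.

\section{Minimax Rates and the Effective Sample Size}\label{S:minimax}

Fix the cohort sizes and any laws $\mathbf P=(P_0,\ldots,P_J)$. Let $\mathcal M(\mathbf P)$ contain all laws obtained by the following two operations. First, append to each record an integer-valued covariate $W$, whose conditional law given $Z$ is the same in every cohort. This leaves all density ratios, and $\Gamma$, unchanged. Second, replace the anchor law by one whose density relative to it lies in $[1/2,3/2]$. This changes $\Gamma$ by a factor of at most three.

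For a given type of estimand, the \textit{minimax error} $e_k(\mathbf P)$ is the infimum of all $e$ such that some procedure has all $k$ errors at most $e$ with probability at least $0.95$. This must hold for every member of $\mathcal M(\mathbf P)$ and every analyst who uses that type of estimand. The procedure may depend on $\mathbf P$. Write $x\approx y$ if $cy\le x\le C\{\log(4kN)\}^Cy$ for universal constants $c,C>0$.

\begin{theorem}\label{T:minimax}
For all cohort sizes, laws $\mathbf P$, $k\ge1$, $v\in[1/N_0,1]$ and $q\in[2,\infty]$:
\begin{enumerate}
\item For means of $[0,1]$-valued functions whose anchor mean is at most $v$,
\[
e_k(\mathbf P)\approx\sqrt{v/N_0}+\min\{v,\Gamma(\sqrt k)\}.
\]
\item For means of $[0,1]$-valued functions within post hoc subgroups of anchor probability at least $v$,
\[
e_k(\mathbf P)\approx(N_0v)^{-1/2}+\min\{1,\Gamma(\sqrt k)/v\}.
\]
\item For means of real functions whose $L^q$ norm under the anchor law is at most one,
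\[
e_k(\mathbf P)\approx N_0^{-1/2}+\Gamma(\sqrt k)^{1-1/q}.
\]
\end{enumerate}
The upper bounds are attained through \textsc{Realign}, without knowledge of $\mathbf P$. In each lower bound, the first term already holds for one prespecified estimand. The second holds even when all density ratios are known.
\end{theorem}

Part 1 with $v=1$ is \eqref{headline}. To connect it with the ESS, let $\psi_s=dP_0/dP_s$ be the alignment factor of \citet{guha}. The cohort ESS is $\Q^{(s)}=N_s/P_s(\psi_s^2)$, taken to be zero if the density does not exist. Their optimized composite ESS is asymptotically equivalent to $\Q=\sum_{s=0}^J\Q^{(s)}$.

\begin{corollary}\label{C:ess}
For all laws,
\[
\Gamma(\sqrt k)\le\gamma_*:=\min\Big\{1,\ \frac{\sqrt k}{N_0},\ \frac{k^{1/4}}{\sqrt{\Q}}\Big\}.
\]
Conversely, prescribe any values $0<\Q^{(s)}\le N_s/2$ for the external cohorts. For means of $[0,1]$-valued functions, the supremum over laws with these ESS values satisfies
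\[
\sup_{\mathbf P}e_k(\mathbf P)\approx N_0^{-1/2}+\gamma_* .
\]
\end{corollary}

In this range, the worst-case rate depends on the external ESS values only through their sum. For example, let $\Q=k=N_0^2$, with $N$ polynomial in $N_0$. Every anchor-only method then has worst-case error bounded away from zero. \textsc{Realign} has error $N_0^{-1/2}$ up to logarithmic factors, as though all the estimands had been prespecified.

For particular laws, the overlap curve can be much more favorable than the ESS suggests. Suppose the anchor contains both sexes, one external cohort contains only men, another contains only women, and each matches the anchor within sex. Both external ESS values are zero. Yet $P_0\le P_1+P_2$, so that $\Gamma(\sqrt k)\le\sqrt k/\min(N_1,N_2)$.

\section{Discussion}\label{S:discussion}

Without a model, borrowing from external cohorts does not improve the rate for a planned analysis of a small cohort. It does increase the amount of exploration that the cohort can sustain, and the overlap curve determines that amount up to logarithmic factors. The estimand-agnostic goal of \citet{guha} is therefore attainable in this sense, with their ESS as a worst-case summary of the gain. The weights must be allowed to change during the analysis, as Proposition~\ref{P:static} shows.

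The results concern rates. Our constants and logarithmic powers are far too large to give useful intervals for 408 patients, and we make no claim about the sepsis findings themselves. The gain also requires that the records be kept from the analyst, as they would be in a data enclave. Finally, the lower bound uses an adversarial analyst and a covariate with very many levels. Restricted forms of exploration may cost less.

Three questions remain open here. The first is to find the exact logarithmic factors and a practical calibration. The second is to determine the gain when the external records are public but the estimands have bounded complexity. The third is to treat external cohorts that record only some of the anchor's variables.

\appendix
\section*{Supplementary Material}

\section{Proof of Theorem~\ref{T:upper}}

If $L<1$, then $N_0<2^{12}Ah^5$ and the trivial report satisfies the theorem. Assume $L\ge1$. By conditioning on the analyst's random seed, we may take the analyst to be deterministic. In this section, $C$ denotes numerical constants that do not depend on $C_0$, $A$ or $C_1$. For large $C_0$,
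\begin{equation}\label{params}
L\le R\le h,\qquad h\ge\max\{36,4096\log N\},\qquad
n\alpha^2\ge\frac{Ah^4}{16},\qquad \alpha^2<\frac{4Ah^5}{N_0}.
\end{equation}
During any sweep, $\varphi_0'\le n\bar w\le1$. Since $\sum_{\ell\ge i}12\eps_\ell=24\eps_i\le3/8$ for $i\ge1$,
\begin{equation}\label{gbounds}
0\le g_{j\ell}\le2g_{jL}\le2,\qquad
|g_{ji}-g_{jL}|\le48\eps_i\,g_{jL}\quad(1\le i\le L),
\end{equation}
and every subject weight lies in $[0,2\bar w]$.

The \textit{transcript} $\mathcal T$ lists all test outcomes and all estimates before clipping. It determines the estimands, the cap, and the functions $u_{j\ell}$, $V_{j\ell}$ and $g_{j\ell}$ at every time.

\subsection{Stability}

Call $\mathcal T$ \textit{$\eps$-stable} in a record if
\[
\E F(\mathcal T)\le e^\eps\,\E'F(\mathcal T)+e^{-h}
\]
for every measurable $F$ with values in $[0,1]$. Here $\E$ and $\E'$ refer to any two fixed datasets that differ only in that record. This is differential privacy \citep{dwork06}, with an additive slack. The next proof charges only the tests that fire, in the spirit of \citet{cohen}.

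\begin{lemma}\label{L:stable}
For $0\le\ell\le L$, the transcript is $\eps_\ell$-stable in each record of $D_\ell$.
\end{lemma}

\begin{proof}
Let the record change from $z$ to $z'$, and put $\eps=\eps_\ell$. Given the past transcript, let $d$ be the resulting decrease in the log odds of the next test, or in the standardized mean of the next estimate. Call a step \textit{charged} if it is an estimate or a test that fires. We first show that, on every transcript,
\begin{equation}\label{budget}
|d|\le\frac{\eps}{8h}\ \text{ for each test},\qquad
\sum_{\text{charged}}d^2\le\frac{\eps^2}{8h}.
\end{equation}

Put $\rho=h/(n\alpha^2)\le16/(Ah^3)$. In Step 2, the record affects only the links $\ell'\in\{\ell-1,\ell\}$, whose step sizes satisfy $|b|\le\eps$. Its contribution to $X_{j\ell'b}$ is at most $2|b|g_{j,\ell'+1}(z)/n$ in absolute value. Hence $|d|\le8\rho\eps$ and
\[
d^2\le8\rho^2b^2\{g_{j,\ell'+1}(z)^2+g_{j,\ell'+1}(z')^2\}.
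\]
If the test fires, the right side is $8\rho^2$ times the increase in $V_{j\ell'}(z)+V_{j\ell'}(z')$. A load grows only while the profile is in tier $j$, and by at most $\eps_{\ell'}^2$ at a time. It therefore never exceeds $5h^2\eps_{\ell'}^2$. Summing over two links, at most $h$ tiers and at most $h$ phases, these tests contribute at most $C\rho^2h^4\eps^2$.

The test in Step 1 is affected only if $\ell=1$. It has $|d|\le\rho=64\rho\eps_1$ and fires at most $h$ times. For large $A$, the first part of \eqref{budget} follows, and all tests together contribute at most $\eps^2/(16h)$. Estimates are affected only if $\ell=0$. They contribute at most $k(2\bar w\sqrt h/\tau)^2=4kh/m^2=\eps_0^2/(16h)$. This proves \eqref{budget}.

Now put $\zeta=2h/\eps\ge1$. For a test with outcome $I\in\{0,1\}$, the conditional log likelihood ratio is $\Delta=Id+\log\E e^{-Id}$. Let $p$ be the firing probability and $x=\zeta d$, so that $|x|\le1/4$. By Jensen's inequality,
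\[
\E e^{\zeta\Delta-2x^2I}\le\E e^{(x-2x^2)I}\;\E e^{-xI}
\le\exp\{p(e^{x-2x^2}+e^{-x}-2)\}\le1 .
\]
The last step uses
\[
e^{x-2x^2}+e^{-x}=2e^{-x^2}\cosh(x-x^2)\le2\exp\{-x^2+x^2(1-x)^2/2\}\le2 .
\]
For an estimate, $\E e^{\zeta\Delta}=e^{\zeta(\zeta+1)d^2/2}\le e^{2\zeta^2d^2}$.

Let $\Lambda$ be the cumulative log likelihood ratio. We have shown that $\exp(\zeta\Lambda-2\zeta^2\sum_{\rm charged}d^2)$ is a supermartingale. By \eqref{budget}, the final value of $\Lambda$ satisfies $\E e^{\zeta\Lambda}\le e^h$, and so $\Pr(\Lambda>\eps)\le e^{-h}$. Splitting $\E F(\mathcal T)$ according to this event proves the lemma.
\end{proof}

We need a multiplicative form of the fact that stability prevents overfitting. Bounds of this kind are known \citep{bassily16,feldman17}. We include a proof that covers unequal laws.

\begin{lemma}\label{L:transfer}
Suppose that $\mathcal T$ is $\eps$-stable in each record of $D$, with $\eps\le1/32$. Let $f$ be a $[0,1]$-valued function determined by $\mathcal T$. Put $S=\sum_{i\in D}f(Z_i)$ and $M=\sum_{i\in D}P_{(i)}f$, where $P_{(i)}$ is the law of $Z_i$. Then
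\[
\Pr(|S-M|>3\eps M+h/\eps)\le4Ne^{-h}.
\]
\end{lemma}

\begin{proof}
The function $\chi(x)=\min\{1,e^{\eps x-h}\}$ is nondecreasing and satisfies $\chi(x+1)\le e^\eps\chi(x)$. Let $Y=S-e^{2\eps}M$, and let $Z_i'$ be an independent copy of $Z_i$. Condition on the records and on $Z_i'$. Use stability to pass to the transcript generated with $Z_i'$ in place of $Z_i$, and then exchange the names of these two variables. This gives
\begin{align*}
\E[f(Z_i)\chi(Y)]&\le e^\eps\,\E\big[f(Z_i')\,\chi\big(Y-f(Z_i)+f(Z_i')\big)\big]+e^{-h}\\
&\le e^{2\eps}\,\E[(P_{(i)}f)\,\chi(Y)]+e^{-h}.
\end{align*}
Summing over $i$ gives $\E[Y\chi(Y)]\le Ne^{-h}$. Now $x\chi(x)\ge-e^{-h}/\eps$ for all $x$, and $x\chi(x)\ge h/\eps$ for $x\ge h/\eps$. Hence $\Pr(Y\ge h/\eps)\le2Ne^{-h}$.

For $Y=e^{-2\eps}M-S$, the same exchange gives $\E[f(Z_i')\chi(Y)]\le e^{2\eps}\E[f(Z_i)\chi(Y)]+e^{-h}$. Again $\E[Y\chi(Y)]\le Ne^{-h}$, and the same tail bound follows. Finally, $|e^{\pm2\eps}-1|\le3\eps$.
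\end{proof}

\subsection{The good event}

At the start of a sweep, let $T_{j\ell}$ be the number of updates to $u_{j\ell}$ in the current phase. Let $U_{j\ell}=2\sum|b|$, where the sum runs over those updates. Then
\begin{equation}\label{U}
|u_{j\ell}|\le U_{j\ell}\le T_{j\ell}\,\eps_\ell,\qquad u_{j\ell}=0\ \text{ outside }E_j ,
\end{equation}
the latter because tiers never decrease within a phase. For $\ell\ge1$, write $H_\ell(x)=\varphi_\ell(x)-x$. This is the Huber function with threshold $12\eps_\ell$, and $0\le H_\ell(x)\le|x|$.

For each sweep, list the following nonnegative functions $f$, each with an upper bound $U$:
\begin{itemize}
\item the indicators of $E_R$ and of $\{V_{j\ell}\ge4h^2\eps_\ell^2\}$, with $U=1$;
\item the functions $g_{j\ell}$, with $U=2$;
\item $u_{j\ell}^+$, $u_{j\ell}^-$, $(u_{j\ell}-2\log N)^+$ and, for $\ell\ge1$, $H_\ell(u_{j\ell})$, with $U=U_{j\ell}$.
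\end{itemize}
Apply Lemmas~\ref{L:stable} and~\ref{L:transfer} to each $f/U$, taken to be zero if $U=0$ or if the sweep does not occur. The mean measure of the pool is $\mu-LnP_0\ge7\mu/8$. A union bound, which also covers the tests and the normal variables, gives the following statements for all sweeps and all listed functions.
\begin{enumerate}[label=(G\arabic*)]
\item A test that fires has $X\ge\alpha^2$, a test that passes has $X\le3\alpha^2$, and $|\xi_t|\le2\sqrt h$.
\item For $\ell\ge1$ and $0\le i\le\ell$, \ $|\nu_\ell f-P_0f|\le3\eps_iP_0f+Uh/(n\eps_i)$.
\item In particular, for $\ell\ge1$, \ $\nu_\ell f\le2P_0f+32Uh/n$ \ and \ $P_0f\le2\nu_\ell f+64Uh/n$.
\item For the pool, \ $n\nu_0f\ge\mu f/2-32Uh$.
\end{enumerate}
The total failure probability is at most $CkN^2h^5e^{-h}$, which is at most $\beta$ for large $C_0$. The rest of the proof is deterministic on this event.

\subsection{An adequate cap is never doubled}

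\begin{lemma}\label{L:phase}
A phase with $\tau\ge4\Gamma_t(m)$ does not end during round $t$.
\end{lemma}

\begin{proof}
Consider the start of any sweep of this phase in round $t$. We claim that, for all $j$ and $\ell$,
\begin{equation}\label{key}
\nu_{\ell+1}V_{j\ell}+\tfrac12T_{j\ell}\,\alpha^2\le h\,\eps_\ell^2\,P_0(E_j).
\end{equation}
Drop the subscripts on $u$, $V$, $T$ and $U$. The claim is trivial if $T=0$, so assume $T\ge1$. We bound from both sides the quantity
\[
G=\nu_{\ell+1}u-\nu_\ell\varphi_\ell(u),
\]
which is a variational objective for density ratios of the type used by \citet{nguyen}.

\textit{Lower bound.} For $|x'|\le1$, we have
\[
\varphi_\ell(x+x')-\varphi_\ell(x)\le\varphi_\ell'(x)(x'+x'^2).
\]
For $\ell\ge1$, this holds because $\varphi_\ell'$ is $1$-Lipschitz and at least $1/2$. For $\ell=0$, the function $\log\varphi_0'$ is $1$-Lipschitz, so the left side is at most $\varphi_0'(x)(e^{x'}-1)$.

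By \eqref{gbounds}, an update therefore raises $G$ by at least $b(y_{j,\ell+1}-y_{j\ell})-2b^2y_{j\ell}$. It raises $\nu_{\ell+1}V$ by at most $2b^2y_{j,\ell+1}$. Updates to other scores change neither quantity. Both start at zero, so \eqref{stat} and (G1) give
\begin{equation}\label{Glower}
G\ge\nu_{\ell+1}V+T\alpha^2+\tfrac12\tau U\,\I(\ell=0).
\end{equation}

\textit{Upper bound for $\ell\ge1$.} Apply (G2) with $i=\ell$ to $u^+$ and $u^-$ on both folds, and to $H_\ell(u)$ on $D_\ell$. This gives
\[
G\le P_0\big\{6\eps_\ell|u|-\tfrac12H_\ell(u)\big\}+\frac{5Uh}{n\eps_\ell}
\le36\eps_\ell^2P_0(E_j)+\frac{5Th}n .
\]
The second inequality uses \eqref{U} and $12\eps_\ell|x|-H_\ell(x)\le72\eps_\ell^2$. Together with \eqref{params} and \eqref{Glower}, this proves \eqref{key}.

\textit{Upper bound for $\ell=0$.} Put $f=(u-2\log N)^+$, and note that $32U\le T$. By (G3),
\[
\nu_1u\le\nu_1u^+\le4(\log N)P_0(E_j)+2P_0f+Th/n .
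\]
Since $n\bar w\le1$, we have $\varphi_0(x)\ge n\bar w(x-2\log N)^+-N^{-2}$ for all $x$. Thus (G4) gives
\[
\nu_0\varphi_0(u)\ge\bar w\,(\mu f/2-Th)-\frac1{nN}\ge\frac{\bar w\,\mu f}2-\frac{2Th}n .
\]
Scores and loads depend on $z$ only through $\Phi_1(z),\ldots,\Phi_t(z)$. Hence \eqref{Gprop} applies to $f$, and the assumption $4\Gamma_t(m)\le\tau=m\bar w$ yields
\[
2P_0f\le\tau U/2+\bar w\,\mu f/2 .
\]
Combining the last three displays,
\[
G\le4(\log N)P_0(E_j)+\tau U/2+3Th/n .
\]
Since $4\log N\le h\eps_0^2$, comparison with \eqref{Glower} again proves \eqref{key}.

\textit{Conclusion.} Summing \eqref{key} over $j$ and $\ell$ shows that the phase has seen at most $h^2/\alpha^2<N_0$ updates. Next, $E_{j+1}\subseteq\bigcup_{\ell<L}\{V_{j\ell}\ge4h^2\eps_\ell^2\}$. By (G3), Markov's inequality and \eqref{key},
\[
P_0(E_{j+1})\le\sum_{\ell<L}\left\{\frac{2\nu_{\ell+1}V_{j\ell}}{4h^2\eps_\ell^2}+\frac{64h}n\right\}
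\le\frac12P_0(E_j)+\frac{64h^2}n .
\]
Hence $P_0(E_R)\le1/N_0+128h^2/n$. By (G3), $\nu_1(E_R)\le300h^2/n<\alpha^2$. The test in Step 1 therefore passes, and the phase continues.
\end{proof}

Since $\Gamma_t(m)\le m/N_0$, a phase with $\bar w\ge4/N_0$ never ends. The cap thus stays below $8/N_0$, and the trivial report is never triggered. Since $\Gamma_t$ is nondecreasing in $t$, the tolerance in round $t$ satisfies
\begin{equation}\label{tau}
\tau\le\max\{m/N,\ 8\Gamma_t(m)\}.
\end{equation}

\subsection{Coverage and width}

Consider the sweep in which round $t$ is reported, and put $v_j=P_0g_{jL}$. Fix $1\le i\le L$. By (G2), (G3), \eqref{params} and \eqref{gbounds},
\[
|y_{ji}-v_j|\le54\eps_iv_j+\alpha^2/\eps_i,\qquad
y_{j\ell}\le4v_j+\alpha^2\quad(\ell\ge1).
\]
For each $\ell<i$, both tests with $b=\pm\eps_i$ passed. Therefore $\Delta_\ell=|y_{j,\ell+1}-y_{j\ell}|$ satisfies
\[
\Delta_\ell\le3\alpha^2/\eps_i+2\eps_i(2y_{j,\ell+1}+\Delta_\ell)+\tau\,\I(\ell=0).
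\]
It follows that $\Delta_\ell\le32\eps_iv_j+7\alpha^2/\eps_i+2\tau\,\I(\ell=0)$. Summing along the chain,
\[
|y_{j0}-v_j|\le Ch(\eps_iv_j+\alpha^2/\eps_i)+2\tau .
\]

The test in Step 1 also passed, so (G3) gives $0\le\lambda_t-\sum_{j<R}v_j\le P_0(E_R)\le7\alpha^2$. The weighted sum in \eqref{estimate} equals $\sum_{j<R}y_{j0}$, and the noise is at most $2\tau$ in absolute value. Hence
\[
|\hat\lambda_t-\lambda_t|\le Ch(\eps_i\lambda_t+h\alpha^2/\eps_i)+4h\tau .
\]
Choose $\eps_i$ within a factor of two of $\min\{\eps_1,\alpha\sqrt{h/\lambda_t}\}$, which lies in $[\eps_L,\eps_1]$. The first term is then at most $C(h^{3/2}\alpha\sqrt{\lambda_t}+h^2\alpha^2)$. By \eqref{params}, for large $C_1$,
\begin{equation}\label{error}
\delta:=|\hat\lambda_t-\lambda_t|\le a\sqrt{\lambda_t}+B,\qquad B=a^2+4h\tau .
\end{equation}

Now $\sqrt{\lambda_t}\le\hat\lambda_t^{1/2}+\sqrt\delta$ and $a\sqrt\delta\le(a^2+\delta)/2$. Thus $\delta\le2a\hat\lambda_t^{1/2}+a^2+2B$. Since also $\delta\le1$, this proves coverage.

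In the other direction, \eqref{error} gives $\hat\lambda_t^{1/2}\le\sqrt{\lambda_t}+a/2+\sqrt B$. Therefore
\[
r_t\le2a\sqrt{\lambda_t}+6a^2+12h\tau .
\]
If $\sqrt k\le N$, then \eqref{Gprop} and \eqref{tau} give $\tau\le2048\,h\,\Gamma_t(\sqrt k)$. Otherwise $\Gamma_t(\sqrt k)=1\ge r_t$. In both cases the width bound follows. \qed

\section{Proof of Theorem~\ref{T:minimax}}

\subsection{Upper bounds}

Apply Theorem~\ref{T:upper} with $\beta=0.05$. Throughout $\mathcal M(\mathbf P)$, the overlap curve is at most $3\Gamma$. By \eqref{Gprop}, making $O(\log(2N_0))$ requests per round costs only logarithmic factors. With probability at least $0.95$, every request with mean $p$ therefore has error at most
\[
K\big(\sqrt{p/N_0}+\theta\big),\qquad\theta=1/N_0+\Gamma(\sqrt k),
\]
where $1\le K\le C\{\log(4kN)\}^C$.

For Part 1, clip each estimate to $[0,v]$ and use $1/N_0\le\sqrt{v/N_0}$.

For Part 2, let the subgroup $F$ have anchor probability $p\ge v$. Request $\I(F)$ and $\Phi\,\I(F)$. Both errors are at most $r=K(\sqrt{p/N_0}+\theta)$. Take the ratio of the estimates, clipped to $[0,1]$ and set to zero if undefined. Its error is at most $\min\{1,4r/p\}$, which gives the claim.

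For Part 3, the case $q=\infty$ follows from Part 1 by rescaling. For finite $q$, treat $\Phi^+$ and $\Phi^-$ separately, so that we may assume $\Phi\ge0$. Values above $\sqrt{N_0}$ contribute at most $N_0^{-1/2}$ to the mean. Request $\Phi\,\I(\Phi\le1)$ and
\[
\Psi_i=2^{-i}\,\Phi\,\I(2^{i-1}<\Phi\le2^i),\qquad1\le i\le\lceil\log_2\sqrt{N_0}\rceil .
\]
The mean of $\Psi_i$ is at most $p_i=2^{-(i-1)q}$. Clip its estimate to $[0,p_i]$ and multiply by $2^i$. The resulting error is at most
\[
2^iK\big(\sqrt{p_i/N_0}+\min\{p_i,\theta\}\big)\le2K\big(N_0^{-1/2}+\theta^{1-1/q}\big),
\]
because $q\ge2$ and $\min\{p_i,\theta\}\le p_i^{1/q}\theta^{1-1/q}$. Summing the pieces completes the upper bounds.

\subsection{The anchor term}

Append $W\in\{-1,0,1\}$, independent of $Z$, with $\Pr(W=1)=\Pr(W=-1)=v/2$. Compare these laws with those in which the anchor density is multiplied by $1+\eta W$, where $\eta=1/(2\sqrt{N_0v})\le1/2$.

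The Kullback--Leibler divergence between the two laws of the data is at most $N_0\eta^2v=1/4$. Their total variation distance is thus below $0.36$. The anchor means of $\I(W=1)$ are both at most $v$, and they differ by $\frac14\sqrt{v/N_0}$. Under one of the two laws, any estimator errs by at least $\frac18\sqrt{v/N_0}$ with probability at least $0.32$. This proves the first term in Part 1. For Part 2, use the subgroup $\{W\ne0\}$. For Part 3, take $v=1$.

\subsection{The overlap term}

We place an interactive fingerprinting attack \citep{hardt14,steinke15} inside the least well covered subpopulation. The scores follow \citet{nissim}, and inequality \eqref{finger} below is a form of the fingerprinting lemma of \citet{bun}.

\begin{lemma}\label{L:attack}
Let $0<\gamma\le10^{-5}\,\Gamma(\sqrt k)$. For every procedure there are an appended covariate $W$, with the same conditional law in all cohorts, and an analyst with the following properties. All $k$ estimands take values in $[0,1]$ and vanish outside one set of anchor probability $\gamma$. With probability at least $1/2$, some error exceeds $\gamma/16$.
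\end{lemma}

\begin{proof}
\textit{The population.} By rescaling a near-maximizer in \eqref{Gamma}, choose $0\le\phi\le1$ with $P_0\phi=\gamma$ and $\mu\phi\le10^{-4}\sqrt k$. Take a large integer $M$. For each \textit{type} $j\le M$, draw an independent uniform key $\kappa_j\in\{\pm1\}^k$.

Given $Z$, with probability $\phi(Z)$ let $W=(j,\kappa_j)$ for a uniformly chosen type $j$. Otherwise let $W=0$. We regard the finitely many possible values as coded by integers. The set $\mathcal S$ of types that appear in the data satisfies $\E|\mathcal S|\le10^{-4}\sqrt k$.

\textit{The analyst.} Initially, every type is active and has score zero. In round $t$, draw $p_t$ uniformly on $[-1,1]$, and then independent signs $c_{t1},\ldots,c_{tM}$ with mean $p_t$. The estimand vanishes at $W=0$. For any $x\in\{\pm1\}^k$, it takes the value
\[
\Phi_t\big(z,(j,x)\big)=\tfrac12\big\{1+c_{tj}\,\kappa_{jt}\,x_t\,\I(j\text{ active})\big\}.
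\]
Its anchor mean is $\gamma(1+\bar c_t)/2$, where $\bar c_t=M^{-1}\sum_{j\text{ active}}c_{tj}$. Let $\hat p_t$ be $2\hat\lambda_t/\gamma-1$, clipped to $[-1,1]$. Add $(\hat p_t-p_t)(c_{tj}-p_t)$ to the score of each active type. Deactivate a type permanently once its absolute score exceeds $96\sqrt k$. No absolute score ever exceeds $100\sqrt k$.

\textit{One round.} Condition on the data, the procedure's random seed, and all draws and key coordinates from earlier rounds. For $j\notin\mathcal S$, the signs $\kappa_{jt}$ are still independent and uniform. The products $c_{tj}\kappa_{jt}$, $j\notin\mathcal S$, are therefore independent of $(p_t,c_{t1},\ldots,c_{tM})$. Condition on these products as well. Then $\hat p_t$ is a function only of the signs $c_{tj}$ for $j$ in the set $\mathcal S_t$ of active types in $\mathcal S$.

Let $F(p)$ be the conditional mean of $\hat p_t$ given $p_t=p$. Differentiating the product likelihood and then integrating by parts gives
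\[
\E\Big[(\hat p_t-p_t)\sum_{j\in\mathcal S_t}(c_{tj}-p_t)\Big]=\E[(1-p_t^2)F'(p_t)]=2\,\E[p_t\hat p_t].
\]
Since $\E p_t^2=1/3$, it follows that
\begin{equation}\label{finger}
\E\Big[(\hat p_t-p_t)\sum_{j\in\mathcal S_t}(c_{tj}-p_t)+(\hat p_t-p_t)^2\Big]\ge\frac13 .
\end{equation}
For $j\notin\mathcal S$, the score increment has conditional mean zero and second moment at most $4$.

\textit{A bad round occurs.} Call round $t$ bad if $|\hat p_t-p_t|>1/4$. Let $T$ be the first bad round, or $k$ if there is none. Summing \eqref{finger} up to this stopping time gives
\[
\tfrac13\E T\le100\sqrt k\,\E|\mathcal S|+\tfrac1{16}\E T+4,
\]
so $\E T\le k/25+16$. If $k\ge100$, a bad round therefore occurs with probability at least $0.8$. If $k<100$, then $\mathcal S$ is empty with probability at least $0.999$. In that case $\hat p_1$ is independent of $p_1$, and the first round is bad with conditional probability at least $3/4$. For every $k$, a bad round occurs with probability at least $0.7$.

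\textit{A bad round is an error.} By Chebyshev's inequality, a type outside $\mathcal S$ is deactivated with probability at most $4/96^2$. The final fraction of inactive types thus exceeds $1/16$ with probability at most $64/96^2+16N/M$. Also, $|M^{-1}\sum_{j\le M}c_{tj}-p_t|\le1/16$ for all $t$, except with probability at most $256k/M$.

For large $M$, we conclude that $\max_t|\bar c_t-p_t|\le1/8$ with probability at least $0.99$. On this event, a bad round has $|\hat p_t-\bar c_t|>1/8$, and hence $|\hat\lambda_t-\lambda_t|>\gamma/16$. These probabilities average over the keys, so some fixed choice of keys has the stated property.
\end{proof}

For Part 1, take $\gamma=\min\{v,10^{-5}\Gamma(\sqrt k)\}$. For Part 2, take the same $\gamma$, and enlarge $\{W\ne0\}$ to a subgroup of anchor probability exactly $v$ by including an independent coin flip in the appended covariate. The subgroup means are then $\lambda_t/v$. For Part 3, take $\gamma=10^{-5}\Gamma(\sqrt k)$ and multiply the estimands by $\gamma^{-1/q}$. None of these constructions changes a density ratio. The larger of the anchor term and the overlap term is at least half their sum, which completes the proof. \qed

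\section{Proofs of Corollary~\ref{C:ess} and Proposition~\ref{P:static}}

\begin{proof}[Proof of Corollary~\ref{C:ess}]
For $0\le\phi\le1$, the Cauchy--Schwarz inequality gives $\Q^{(s)}(P_0\phi)^2\le N_sP_s\phi$. Summing over $s$ gives $\Q\,(P_0\phi)^2\le\mu\phi$. Together with \eqref{Gprop}, this proves $\Gamma(\sqrt k)\le\gamma_*$.

For the converse, let the records be binary, with $P_0\{1\}=\gamma:=\gamma_*/3$. For $s\ge1$, choose $x_s=P_s\{1\}\in(0,\gamma)$ such that
\[
P_s(\psi_s^2)=1+\frac{(\gamma-x_s)^2}{x_s(1-x_s)}=\frac{N_s}{\Q^{(s)}} .
\]
A solution exists by continuity. Since $N_s/\Q^{(s)}\ge2$, we have $N_s/(2\Q^{(s)})\le2\gamma^2/x_s$. Equivalently, $N_sx_s\le4\gamma^2\Q^{(s)}$. Hence
\[
\mu\{1\}\le N_0\gamma+4\gamma^2\Q\le\big(\tfrac13+\tfrac49\big)\sqrt k,
\]
so that $\Gamma(\sqrt k)\ge\gamma_*/3$. Now apply Part 1 of Theorem~\ref{T:minimax} with $v=1$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{P:static}]
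Let $P_1$ be uniform on $\{1,\ldots,2M\}$, and let $P_0$ be uniform on a uniformly random subset $F$ of size $M$. The indicator $\Phi=\I(z\notin F)$ has anchor mean zero. Except with probability at most $N^2/M$, no external value equals an anchor value. Given any such data, each external value lies outside $F$ with probability at least $1/2$. Averaged over $F$, the expected weighted mean is therefore at least $\E[\pi_{\rm ext}]/2-N^2/M$. The same inequality holds for some fixed $F$. Take $M\ge N^2/\eta$.
\end{proof}

\end{document}
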